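# Limits of reordering reactions in Gillespie's direct method for sensitivity analysis of birth–death networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Badowski observed that the variance of his estimators of sensitivity indices depends on the order of reactions in Gillespie's direct (GD) method. He remarked that changing the order dynamically may also affect it. We bound what any reordering can achieve for a network of $L$ species that are born at i.i.d. uncertain rates and die at a known rate $\gamma\ge0$. The birth rates are bounded away from $0$ and $\infty$, and the difference of two of them is not almost surely an integer multiple of $\gamma$. Variances are averaged over the parameters and maximized over real-valued Lipschitz observables.

This variance is bounded for the random time change construction. It is of order $L^2$ for the GD method with any order that does not depend on the parameters. We prove that it is at least of order $L$ for every ordering rule, even a randomized one that uses the parameters and the whole past of the simulation.

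For $\gamma=0$ we give matching constructions in two cases. The optimal variance is of order $L$ if the law of the rates has a nonzero absolutely continuous part. It is of order $L^{2r/(2r-1)}$ if the rates take finitely many values whose rational span is a number field of degree $r$. In particular, for integer rates reordering gains at most a constant factor.

## Introduction

Sensitivities of a stochastic reaction network are often estimated by simulating it at two parameter values with the same random numbers. All exact algorithms give the same law for one run. They give different joint laws for two runs, and hence different variances of estimators.

Rathinam, Sheppard and Khammash [15] found that the random time change (RTC) construction can keep two runs much closer than Gillespie's direct (GD) method [11]. Anderson [1] discussed the decoupling of both constructions over long times and proposed another coupling. Further couplings appear in [2, 3]. These works reduce the variance by replacing the GD method.

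Badowski [5] noticed that the GD method has a free choice of its own, the order in which the reactions are listed. In his many births – many deaths model, some estimators of variance-based indices had over 30 times the RTC variance when births and deaths alternated in the list. When births were listed together, the factor fell to about two [5, Section 5.3]. He proposed grouping reactions with similar effects. He also pointed out that dynamic reordering, as in the sorting direct method [14], may change the variance [5, Sections 4.6 and 4.7]. More experiments are reported in [6]. We know of no earlier bound that covers all ordering rules.

We prove such bounds for a network in which each of $L$ species has its own uncertain birth rate. The table gives the order of the variance when there are no deaths. The variance is averaged over the parameters and taken for the worst Lipschitz observable. The rates are i.i.d., nonconstant, and bounded away from $0$ and $\infty$.

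| Construction | Variance |
|---|---|
| GD, any order independent of the parameters | $L^2$ |
| GD, best rule, integer rates | $L^2$ |
| GD, best rule, finitely many values spanning a number field of degree $r$ | $L^{2r/(2r-1)}$ |
| GD, best rule, rates with a density | $L$ |
| RTC | $O(1)$ |

Thus for rates with a density, reordering can gain an unbounded factor but always remains an unbounded factor behind RTC. The lower bounds extend to networks with deaths, under the assumptions of Theorem 1. The constructions that improve on $L^2$ are proved only without deaths.

The obstruction is normalization. The GD method cuts $[0,1)$ into one interval per reaction, and changing one rate rescales all the other intervals by $1\pm\Theta(1/L)$. Small displacements therefore accumulate along the list. A rule can cancel them only by moving whole reactions, and the number it must move depends on how small an integer combination of the rates can be.

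Two other subjects are related.

* In correlated sampling, arbitrary selection rules are allowed, and the probability that two selections disagree can be kept below twice the total variation distance [4, 7]. Without deaths this would be $O(1/L)$ in our network. Our lower bound of $L^{-1/2}$ comes from the use of intervals.
* In memory reallocation [10, 12, 13], one maintains disjoint intervals while moving little of their total length. We borrow from Farach-Colton, Kuszmaul, Sheffield and Westover [10] the ideas of replacing items by reserve items of nearly equal size and of using subset sums. Their lower bound also exploits a lack of additive relations between item sizes. In our problem there is no free space, an update rescales all intervals, and a small displacement has a small cost.

Chapter 1 defines the model and states the theorem. Chapter 2 proves the lower bounds, and Chapter 3 constructs the orders that attain them. Chapter 4 contains examples and describes the scope of the result. Standard facts are collected in Appendix A.

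## 1. Stochastic chemical models with reordered reactions

### 1.1. Chemical reaction network

Fix $\gamma\ge0$ and a probability measure $\nu$ with compact support in $(0,\infty)$. The parameters $K=(K_1,\dots,K_L)$ are independent with law $\nu$. For $l=1,\dots,L$, the reactions and their propensities in state $x$ are
$$\emptyset\to X_l\quad\text{with propensity }K_l,\qquad\qquad X_l\to\emptyset\quad\text{with propensity }\gamma x_l .$$
If $\gamma=0$, the deaths are omitted. Throughout we assume
$$\mathbb P(K_1-K_2\notin\gamma\mathbb Z)>0. \tag{1.1}$$
For $\gamma=0$ this says that $\nu$ is not a point mass.

Choose $0<a<b$ with $\operatorname{supp}\nu\subset[a,b]$, and with $a\le\gamma$ if $\gamma>0$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\nu$ and $\gamma$, and $L$ is sufficiently large.

The process starts at $0$ and is observed at time $1$. A *construction* is a function $h(K,R)$ of the parameters and an independent noise variable $R$ that has the correct conditional law of this final state. Given $K$, its coordinates are independent Poisson variables with means $K_l\int_0^1e^{-\gamma t}\,dt\le b$.

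### 1.2. Constructions of the model

Let $w$ be a nonnegative vector with sum $q>0$. Given an order of its indices, let $y_l$ be the sum of the entries preceding $l$, and put
$$I_l=\bigl[\,y_l/q,\ (y_l+w_l)/q\,\bigr).$$
These intervals partition $[0,1)$. For two such partitions with the same index set, put
$$\operatorname{mis}=\sum_l|I_l\setminus I_l'|.$$
This is the probability that one uniform number selects different indices in the two partitions.

**Construction 1 (GD with an ordering rule).** The noise consists of independent variables $T_i\sim\operatorname{Exp}(1)$ and $U_i\sim\operatorname U(0,1)$, for $i\ge1$, and an independent auxiliary variable $\omega$. Start with $Z_0=0$ and $t_0=0$. At step $i$, let $w$ be the vector of propensities in state $Z_{i-1}$, and let $q$ be its sum.

1. Put $t_i=t_{i-1}+T_i/q$.
2. Order the reactions by a measurable function of $K,\omega,T_1,\dots,T_i,U_1,\dots,U_{i-1}$.
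3. Obtain $Z_i$ by firing, at time $t_i$, the reaction whose interval contains $U_i$.

The functions in step 2 form the *ordering rule*. Since $U_i$ is independent of their arguments, every rule gives an exact simulation. Rules that use the current state or the past firings, as in [14], are included. A rule is *blind* if it does not depend on $K$, as with a fixed order or a fresh random shuffle at each step. A rule is *static* if it uses one order at all steps and that order depends only on $K$.

**Construction 2 (RTC).** The noise consists of independent unit-rate Poisson processes $\Pi_l^\pm$, and
$$X_l(t)=\Pi_l^+(K_lt)-\Pi_l^-\Bigl(\gamma\int_0^tX_l(s)\,ds\Bigr).$$

### 1.3. Variances of estimators for different constructions

Let $\mathrm{Lip}$ be the set of functions $g:\mathbb N^L\to\mathbb R$ with $|g(x)-g(y)|\le\sum_l|x_l-y_l|$. For $g\in\mathrm{Lip}$, put $f=g\circ h$.

Let $\widetilde K$ be an independent copy of $K$, and fix an index $k$. Exchange the $k$-th coordinates of $K$ and $\widetilde K$, and call the resulting vectors $K'$ and $\widetilde K'$. For independent copies $R_0,R_1$ of the noise, put
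$$\Delta_j=f(K,R_j)-f(K',R_j),\qquad \widetilde\Delta_j=f(\widetilde K',R_j)-f(\widetilde K,R_j).$$
Badowski's schemes EM and ET estimate the main and total sensitivity indices of $\mathbb E(f\mid K)$ with respect to $K_k$ by
$$\widehat V_{k,EM}=\tfrac12\Delta_0\widetilde\Delta_1,\qquad \widehat V^{tot}_{k,ET}=\tfrac12\Delta_0\Delta_1 .$$
Let $\widehat V_k$ denote either estimator. We study
$$W(h)=\sup_{g\in\mathrm{Lip}}\frac1L\sum_{k=1}^L\operatorname{Var}\widehat V_k,\qquad M(h)=\frac1L\sum_{k=1}^L\mathbb E\,\|h(K,R)-h(K',R)\|_2^2 .$$
The number of runs used by a scheme does not depend on the construction. Ratios of these variances are therefore also ratios of the inefficiency constants of [5].

**Theorem 1.** *For the network of Section 1.1, under assumption (1.1), the following hold for all sufficiently large $L$.*

**(a)** *Every construction has $M\le CL$ and $W\le CL^2$. The RTC construction has $M\le C$ and $W\le C$.*

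**(b)** *The GD construction with any blind rule has $M\ge cL$ and $W\ge cL^2$.*

**(c)** *The GD construction with any ordering rule has*
$$M\ge cL^{\beta},\qquad W\ge cL^{2\beta}$$
*with $\beta=1/2$. If $\operatorname{supp}\nu$ is finite and $\operatorname{supp}\nu\cup\{\gamma\}$ lies in a real number field of degree $r$, this holds with $\beta=r/(2r-1)$.*

**(d)** *Let $\gamma=0$, and assume one of the following:*

* *$\nu$ has a nonzero absolutely continuous part, and $\beta=1/2$;*
* *$\operatorname{supp}\nu$ is finite, its linear span over $\mathbb Q$ is a number field of degree $r$, and $\beta=r/(2r-1)$.*

*Then the GD construction with some static rule has $M\le CL^\beta$ and $W\le CL^{2\beta}$.*

For $L>2$, the estimators of Badowski's scheme E have between one half and the whole of the corresponding variance above [5, Section 4.5]. So the theorem also applies to them.

The proof uses the coupling error $\operatorname{err}_k=\mathbb E(\Delta_0^2\mid K,K')$. The second-moment identities in the next proof are those of [5, Section 4.6].

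**Lemma 2.** *Every construction satisfies*
$$\frac{M^2}{64}-\frac{b^4}4\ \le\ W\ \le\ \frac14\sup_{g,k}\mathbb E\operatorname{err}_k^2 .$$

*Proof.* Given $K$ and $\widetilde K$, the two factors of $\widehat V_k$ are independent. By (A.1), each has a conditional mean of modulus at most $b$. Hence $|\mathbb E\widehat V_k|\le b^2/2$.

Given $(K_k,\widetilde K_k)$, the pairs $(K,K')$ and $(\widetilde K',\widetilde K)$ are i.i.d. Therefore
$$4\,\mathbb E\bigl(\widehat V^{tot}_{k,ET}\bigr)^2=\mathbb E\operatorname{err}_k^2,\qquad 4\,\mathbb E\widehat V_{k,EM}^2=\mathbb E\bigl[\mathbb E(\operatorname{err}_k\mid K_k,\widetilde K_k)^2\bigr].$$
Both quantities lie between $(\mathbb E\operatorname{err}_k)^2$ and $\mathbb E\operatorname{err}_k^2$. This gives the upper bound.

For $J\subset\{1,\dots,L\}$, let $g_J(x)=\sum_{l\in J}x_l$. If $J$ is uniformly random, then for every vector $v$,
$$\mathbb E_J\,g_J(v)^2=\tfrac14\|v\|_2^2+\tfrac14\Bigl(\sum_lv_l\Bigr)^2\ge\tfrac14\|v\|_2^2. \tag{1.2}$$
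So some $g_J$ has $L^{-1}\sum_k\mathbb E\operatorname{err}_k\ge M/4$. Jensen's inequality over $k$ gives the lower bound. ∎

It now suffices to bound $M$ from below and $\mathbb E\operatorname{err}_k^2$ from above.

*Proof of Theorem 1(a).* By (A.1), the conditional variances of $f(K,R)$ and $f(K',R)$ are at most $bL$, and their conditional means differ by at most $b$. Thus $\operatorname{err}_k\le4bL+b^2$.

Under RTC, the two runs differ only in species $k$, and both of its counts lie in $[0,\Pi_k^+(b)]$. Thus $\operatorname{err}_k\le b+b^2$. Apply Lemma 2. ∎

## 2. Lower bounds for all ordering rules

### 2.1. A single step of the GD method

Let $\mathcal A\subset[a,\infty)$ and $\tau>0$. Define $H(\tau)$ as the infimum of $\sum_l|v_l|$ over finite families in which each $v_l$ is an integer multiple of an element of $\mathcal A$ and
$$0<\sum_lv_l\le\tau .$$
It measures how much length must be moved to produce a nonzero shift of at most $\tau$. Always $H(\tau)\ge a$. If there is no such family, $H(\tau)=\infty$.

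**Lemma 3.** *Let $Q,\eta>0$ and $L\ge8$. Let $w,w'$ be nonnegative vectors on the same finite index set, whose sums satisfy $q,q'\le QL$ and $|q-q'|\ge\eta$. Suppose that for every index $l$ except one, called $k$, both $w_l$ and $w_l'$ are integer multiples of some $\kappa_l\in\mathcal A$. Suppose also that $L-1$ of these indices, called markers, have $w_l=w_l'=\kappa_l$. Then the following hold with $c=c(a,Q,\eta)>0$.*

**(i)** *For any two orders and any $0<\tau\le a/2$,*
$$\operatorname{mis}\ \ge\ c\min\Bigl\{\tau,\ \frac{H(\tau)}{\tau L}\Bigr\}.$$

**(ii)** *If the two orders coincide and all non-markers $l\ne k$ have the same $\kappa_l$, then $\operatorname{mis}\ge c$.*

*Proof.* By symmetry assume $q'>q$, and put $\delta=q'/q-1\ge\eta/(QL)$. Stretch both partitions to $[0,q')$, so that
$$|I_l|=(1+\delta)w_l,\qquad |I_l'|=w_l' .$$
Let $\Omega$ be the set on which they select different indices. Then $|\Omega|=q'\operatorname{mis}$ and $\sum_l|I_l\triangle I_l'|=2|\Omega|$. For (i) we must show that $|\Omega|\ge c\min\{\tau L,H(\tau)/\tau\}$. Put
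$$\varepsilon=\min\Bigl\{\frac2a,\ \frac1{12Q},\ \frac{\eta}{16aQ}\Bigr\},\qquad n=\Bigl\lfloor\frac{\varepsilon\tau}{\delta}\Bigr\rfloor\le\frac L{32}.$$

*Case 1: $n=0$.* Then $\delta>\varepsilon\tau$. Every marker has $|I_l|-|I_l'|\ge a\delta$, so $|\Omega|\ge(L-1)a\varepsilon\tau$.

From now on $n\ge1$, so $\varepsilon\tau/2\le n\delta\le\varepsilon\tau\le1$. Let $d_l$ be the left endpoint of $I_l'$ minus that of $I_l$. Call a marker *steady* if $|d_l|\le an\delta/4$.

*Case 2: at least $L/4$ markers are not steady.* Each of them has
$$|I_l\triangle I_l'|\ge\min\{|d_l|,a\}\ge an\delta/4 .$$
Hence $|\Omega|\ge a\varepsilon\tau L/64$.

*Case 3: fewer than $L/4$ markers are not steady.* Then at least $L/2+1$ markers are steady. List them in the first order and select every $n$-th one, starting with the first. This gives at least $\lfloor L/(2n)\rfloor\ge L/(4n)$ pairs $(i,j)$ of consecutive selected markers.

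For such a pair, let $A$ be the set of all indices from $i$ up to, but excluding, $j$ in the first order. Put $D=\sum_{l\in A}w_l$. Since $D\ge an$,
$$|d_i|+|d_j|\le\delta D/2 .$$
The left endpoint of $I_j'$ minus that of $I_i'$ is $D'=(1+\delta)D+d_j-d_i$. Thus
$$\delta D/2\le D'-D\le3\delta D/2. \tag{2.1}$$
In particular $D'>0$, so the selected markers have the same relative order in both lists. Define $A'$ in the same way as $A$, using the second order. Then $D'=\sum_{l\in A'}w_l'$. The sets $A$ of different pairs are disjoint, and so are the sets $A'$.

At most $L/(8n)$ pairs have $D>8Qn$, and at most two have $k\in A\cup A'$. Discard these. At least $L/(8n)-2\ge L/(16n)$ pairs remain. For each remaining pair, (2.1) gives
$$0<D'-D\le3\delta D/2\le12Q\varepsilon\tau\le\tau. \tag{2.2}$$
The numbers $v_l=w_l'\mathbf 1_{A'}(l)-w_l\mathbf 1_A(l)$, for $l\in A\cup A'$, are integer multiples of $\kappa_l$, and their sum is $D'-D$. Therefore $\sum_l|v_l|\ge H(\tau)$.

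We next bound this sum from above. The sets $J=\bigcup_{l\in A}I_l$ and $J'=\bigcup_{l\in A'}I_l'$ are intervals with $|J\triangle J'|\le|d_i|+|d_j|\le\delta D/2$. Hence
$$\begin{aligned}\sum_l|v_l|&\le\delta D+\sum_l\bigl|\,|I_l\cap J|-|I_l'\cap J'|\,\bigr|\\&\le\delta D+\sum_l|(I_l\triangle I_l')\cap J|+|J\triangle J'|\ \le\ 2|\Omega\cap J|+\tau .\end{aligned}$$
Since $H(\tau)\ge a\ge2\tau$, it follows that $|\Omega\cap J|\ge H(\tau)/4$. The intervals $J$ of different pairs are disjoint, so
$$|\Omega|\ge\frac{L\,H(\tau)}{64n}\ge\frac{\eta\,H(\tau)}{64Q\varepsilon\tau}.$$
If $H(\tau)=\infty$, the argument shows that Case 3 cannot occur. This proves (i).

For (ii), take $\tau=a/2$. In Case 3 we would have $A=A'$, so $v_l=0$ for every marker. Then $D'-D$ would be zero or an integer multiple of a single number that is at least $a$. This contradicts (2.2), so Case 1 or Case 2 holds. ∎

The lemma concerns arbitrary pairs of orders. It therefore applies even if the orders are chosen with knowledge of both runs.

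### 2.2. From single steps to the final state

An adaptive rule might try to undo an early disagreement at a later step. Orthogonality of martingale increments rules this out in mean square.

*Proof of Theorem 1(b) and (c).* In case (b), put $\beta=1$. Fix $k$. By (1.1), there is $\eta>0$ such that
$$\operatorname{dist}(K_k-K_k',\gamma\mathbb Z)\ge\eta \tag{2.3}$$
with probability at least $c$. Condition on values of $K,K'$ that satisfy (2.3). Let $X=h(K,R)$ and $X'=h(K',R)$, and mark all quantities of the second run with a prime. By Lemma 2, it suffices to prove that $\mathbb E\|X-X'\|_2^2\ge cL^\beta$.

Put
$$\mathcal F_i^-=\sigma(\omega,T_1,\dots,T_i,U_1,\dots,U_{i-1}),\qquad \mathcal F_i=\mathcal F_i^-\vee\sigma(U_i).$$
Let $s_i=Z_i-Z_{i-1}$. On $\{t_i>1\}$, the state $X$ is determined by $\mathcal F_i^-$. On $\{t_i\le1\}$, the rest of the run has the law of the Markov process started at $Z_i$, whatever the rule. On this event,
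$$\mathbb E(X\mid\mathcal F_i)=e^{-\gamma(1-t_i)}Z_i+K\int_0^{1-t_i}e^{-\gamma t}\,dt .$$
Consequently
$$\xi_i:=\mathbb E(X\mid\mathcal F_i)-\mathbb E(X\mid\mathcal F_i^-)=\mathbf 1_{\{t_i\le1\}}\,e^{-\gamma(1-t_i)}\bigl(s_i-\mathbb E(s_i\mid\mathcal F_i^-)\bigr).$$
The same formula holds for the second run, with the same $\sigma$-fields. Since $\mathcal F_i^-\subset\mathcal F_i\subset\mathcal F_{i+1}^-$, Bessel's inequality gives
$$\mathbb E\|X-X'\|_2^2\ge\sum_i\mathbb E\|\xi_i-\xi_i'\|_2^2. \tag{2.4}$$

Let $B_i\in\mathcal F_i^-$ be the event that $t_i,t_i'\le1$ and that each of $Z_{i-1},Z_{i-1}'$ has coordinate sum at most $2bL$ and all coordinates at most $L^{1/4}$.

In either run, the numbers of births of the $L$ species by time $1$ are independent Poisson variables with means in $[a,b]$. With probability tending to one, uniformly in $K,K'$ and the rule, their sum lies in $[aL/2,2bL]$ and their maximum is at most $L^{1/4}$. Hence $\mathbb P(B_i)\ge1/2$ for all $i\le aL/2$.

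On $B_i$, apply Lemma 3 to the two propensity vectors at step $i$. Take
$$Q=b(1+2\gamma),\qquad \mathcal A=(\operatorname{supp}\nu\cup\{\gamma\})\setminus\{0\}.$$
The markers are the births of the species other than $k$, and the deaths have $\kappa_l=\gamma$. We have $q-q'\in K_k-K_k'+\gamma\mathbb Z$, so (2.3) gives $|q-q'|\ge\eta$. We obtain
$$\operatorname{mis}\ge cL^{\beta-1} \tag{2.5}$$
in each case, as follows.

* For a blind rule, the two orders coincide, and part (ii) applies.
* For $\beta=1/2$, take $\tau=\frac a2L^{-1/2}$ and use $H(\tau)\ge a$.
* For a field of degree $r\ge2$, (A.2) gives $H(\tau)\ge c\tau^{-1/(r-1)}$. Take $\tau=\frac a2L^{\beta-1}$, so that $H(\tau)\ge cL^{2\beta-1}$.
* For $r=1$, (A.2) gives $H(\tau)=\infty$ for a sufficiently small constant $\tau$.

The transition vectors of distinct reactions are unit vectors with a nonpositive scalar product. So if the two runs fire different reactions on $B_i$, then
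$$\bigl\|e^{-\gamma(1-t_i)}s_i-e^{-\gamma(1-t_i')}s_i'\bigr\|_2^2\ge2e^{-2\gamma}.$$
The centering terms are small on $B_i$. With $j$ ranging over the reactions,
$$\|\mathbb E(s_i\mid\mathcal F_i^-)\|_2^2\le\sum_j(w_j/q)^2\le\max_jw_j/q\le CL^{-3/4},$$
and the same holds in the second run. Since $\beta\ge1/2$, (2.5) yields, on $B_i$,
$$\mathbb E\bigl(\|\xi_i-\xi_i'\|_2^2\mid\mathcal F_i^-\bigr)\ge2e^{-2\gamma}\operatorname{mis}-CL^{-3/4}\ge cL^{\beta-1}.$$
Summing over $i\le aL/2$ in (2.4) completes the proof. ∎

## 3. Orders attaining the bounds

In this chapter $\gamma=0$ and $\nu$ satisfies one of the assumptions of Theorem 1(d). The case $r=1$ follows from part (a), so we assume $1/2\le\beta<1$. Write $S=\sum_lK_l$ and $S'=\sum_lK_l'$.

### 3.1. Coupling error of a static rule

**Lemma 4.** *For a static rule and every $g\in\mathrm{Lip}$,*
$$\operatorname{err}_k\le4bL\operatorname{mis}+4b+b^2,$$
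*where $\operatorname{mis}$ refers to the partitions used for $K$ and $K'$.*

*Proof.* Condition on $K,K'$. The points $(T_1+\dots+T_i,U_i)$ form a unit-rate Poisson process on $[0,\infty)\times[0,1)$. The final counts $X_l$ and $X_l'$ are the numbers of points in the rectangles $[0,S]\times I_l$ and $[0,S']\times I_l'$. These have areas $K_l$ and $K_l'$.

Let $Y_l$ count the points in the intersection of the two rectangles, and write $X=Y+A$ and $X'=Y+A'$. The pair $(A,A')$ is independent of $Y$. Each of $A,A'$ has independent Poisson coordinates. Their means satisfy $\lambda_l-\lambda_l'=K_l-K_l'$, and
$$\sum_l\lambda_l=S-\min\{S,S'\}(1-\operatorname{mis})\le b+bL\operatorname{mis}.$$
The same bound holds for $\sum_l\lambda_l'$.

Given $Y$, (A.1) shows that $g(X)$ and $g(X')$ have variances at most $b+bL\operatorname{mis}$ and means that differ by at most $b$. The claim follows. ∎

### 3.2. Adjustable blocks

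We shall divide the reactions into blocks and slide almost all the contents of each block relative to its endpoints. We call the reactions *items* and their rates *lengths*.

**Definition 5.** A finite family of items with lengths in $[a,b]$ is *$(N,\tau)$-adjustable* if one can assign an order to every $u\in\mathbb R$ with the following property. Let $y_l(u)$ be the total length preceding item $l$. Whenever $|u-u'|\le b$, all but at most $N$ items satisfy
$$\bigl|(y_l(u)-u)-(y_l(u')-u')\bigr|\le\tau .$$

**Lemma 6.** *Let $n=\lceil L^\beta\rceil$. A family of between $n$ and $2n$ items with independent lengths of law $\nu$ is $(Cn^2/L,\ Cn/L)$-adjustable with probability at least $1-C/n$.*

*Proof.* A cyclic rotation makes the coarse adjustment, and a small set of items makes the fine one. Whenever there is a choice, we take the first possibility in a fixed enumeration. The orders are then measurable functions of $u$ and the lengths.

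*Step 1: rotation.* A *tile* is one item, or two items joined in a fixed order. A *ring* is a nonempty list of tiles. Repeat the ring periodically to cover $\mathbb R$, and fix a number $v_0$. Let $z(u)$ be the first tile boundary at or after $v_0-u$. Then
$$v(u):=z(u)+u\in[v_0,v_0+2b].$$
Let $z_l(u)$ be the first point at or after $z(u)$ at which a copy of item $l$ starts.

Suppose we list some other items of total length $v(u)+e$, followed by one period of the ring starting from $z(u)$. Then an item $l$ of the ring has
$$y_l(u)-u=z_l(u)+e. \tag{3.1}$$
If $|u-u'|\le b$, then $|z(u)-z(u')|\le3b$. So $z_l(u)=z_l(u')$ for all but at most $3b/a+1$ items. It remains to produce each length in $[v_0,v_0+2b]$ with a small error $e$, while disturbing few items.

*Step 2: rates in a number field.* Here $r\ge2$. Put $N=\lceil n^2/L\rceil$. Then $N=o(n)$ and $N^{-(r-1)}\le n/L$. Choose a basis $\alpha_1,\dots,\alpha_r$ of the field from $\operatorname{supp}\nu$. The lattice
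$$\Lambda=\Bigl\{\Bigl(N^{r-1}\sum_{i=1}^rd_i\alpha_i,\ \frac{d_2}N,\dots,\frac{d_r}N\Bigr):d\in\mathbb Z^r\Bigr\}$$
has determinant $\alpha_1$.

A nonzero vector of $\Lambda$ with norm at most $1$ has $|d_i|\le CN$ for all $i$. By (A.2), its first coordinate then has modulus at least $c$. So the shortest nonzero vector of $\Lambda$ has length at least $c$. By the consequence of Minkowski's theorem in Appendix A, every point of $\mathbb R^r$ is within distance $C$ of $\Lambda$.

Apply this to $(N^{r-1}t,0,\dots,0)$. There is an integer constant $C_1$ such that every $t\in[0,2b]$ admits integers $d_i$ with
$$|d_i|\le C_1N,\qquad\Bigl|\sum_id_i\alpha_i-t\Bigr|\le CN^{-(r-1)}.$$

By Chebyshev's inequality, with probability at least $1-C/n$ the family contains more than $2C_1N$ items of each length $\alpha_i$. Reserve $2C_1N$ items of each of these lengths. Form the ring from the remaining items, and put $v_0=C_1N\sum_i\alpha_i$.

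Given $u$, choose the $d_i$ for $t=v(u)-v_0$. Place $C_1N+d_i$ reserved items of length $\alpha_i$ before the ring, and the other reserved items after it. Then (3.1) holds with $|e|\le Cn/L$. There are at most $2rC_1N+3b/a+1$ exceptional items, as required.

*Step 3: rates with an absolutely continuous part.* Here $n=\lceil\sqrt L\rceil$. We need precision $C/n$ with only $C$ exceptional items. To achieve this, we form many pairs of almost equal total length. A pair can then be taken out of the ring and split, while another pair fills its place.

By the Lebesgue density theorem, there are $\rho>0$ and an interval $[x_0,x_0+\ell)$ such that the density of the absolutely continuous part is at least $\rho$ on $99\%$ of the interval. Cut it into $m=\lfloor\varepsilon n\rfloor$ bins of width $\sigma=\ell/m$, numbered $0,\dots,m-1$. The constant $\varepsilon>0$ is chosen below. At least $98\%$ of the bins have $\nu$-mass at least $\rho\sigma/2$.

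Divide the family into two halves by index. Call $i\in\{0,\dots,m-1\}$ *available* if the first half has an item in bin $i$ and the second half has an item in bin $m-1-i$. For each available $i$, choose two such items as the first and second members of *pair $i$*. The pairs are disjoint, and their total lengths all lie in one interval of length $2\sigma$.

If both of its bins have mass at least $\rho\sigma/2$, then $i$ is unavailable with probability at most $2\exp(-\lfloor n/2\rfloor\rho\sigma/2)$. Choose $\varepsilon$ so that this is at most $1/100$. The expected number of unavailable indices is then at most $m/20$. Changing one length changes this number by at most $2$. By the Efron–Stein and Chebyshev inequalities, at most $m/10$ indices are unavailable with probability at least $1-C/n$. Assume this event.

Put $p=\lceil6b/\ell\rceil$, and declare $2p$ available indices *spare*. An integer $s$ with $\lceil m/2\rceil\le s\le m-1$ has more than $m/2$ ordered representations $s=i+i'$ with $0\le i,i'\le m-1$. Among these representations:

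* at most $m/5$ use an unavailable index;
* at most one has $i=i'$;
* at most $8p$ meet a prescribed set of at most $4p$ indices.

For large $m$ some representation is always left. Choosing $p$ representations in succession, we can write every integer in $[p\lceil m/2\rceil,\,p(m-1)]$ as a sum of $2p$ distinct available indices, none of them spare.

Put $v_0=2px_0+\sigma p\lceil m/2\rceil$. For large $m$,
$$\sigma p\,(m-1-\lceil m/2\rceil)\ge p\ell/3\ge2b .$$
So for $v\in[v_0,v_0+2b]$, the integer $\lfloor(v-2px_0)/\sigma\rfloor$ is the sum of such a set $O(v)$ of $2p$ indices. The first members of the pairs in $O(v)$ have total length within $2p\sigma$ of $v$.

The tiles of the ring are all the non-spare pairs and all the unpaired items. Given $u$, list the items as follows:

1. the first members of the pairs in $O(v(u))$;
2. one period of the ring starting from $z(u)$, with each pair in $O(v(u))$ replaced by a different spare pair;
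3. the second members of the pairs in $O(v(u))$.

Each item occurs exactly once. The $2p$ replacements move any other item of the ring by at most $4p\sigma$. Hence
$$|y_l(u)-u-z_l(u)|\le6p\sigma$$
for every item outside the spare pairs and the pairs in $O(v(u))$. The family is therefore $(12p+3b/a+1,\ 12p\sigma)$-adjustable. Since $n^2/L\ge1$ and $\sigma\le C/n\le Cn/L$, the lemma follows. ∎

### 3.3. Construction of the order

**Construction 3 (anchored order).** Let $n=\lceil L^\beta\rceil$. Divide $\{1,\dots,L\}$ into at most $L/n$ consecutive blocks, each with between $n$ and $2n$ elements. The blocks keep their natural order. For block $j$, let $\theta_j$ be the fraction of the indices that precede it, and let $S_j$ be the sum of their rates. Put
$$u_j=\theta_jS-S_j .$$
If the construction of Lemma 6 succeeds for block $j$, order this block using $u=u_j$. Otherwise call the block *bad* and order it by index.

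This is a static rule. It does not depend on $k$ or on the observable.

*Proof of Theorem 1(d).* The variable $u_j$ is a linear combination of the $K_l$ whose coefficients have modulus at most $1$ and sum zero. Hence
$$\mathbb Eu_j^2\le b^2L,\qquad|u_j-u_j'|\le b. \tag{3.2}$$
Let $B$ be the number of bad blocks for $K$. There are at most $L/n\le n$ blocks, and they are bad independently, each with probability at most $C/n$. Thus $\mathbb EB^2\le C$.

Consider a block $j$ that is not bad and does not contain $k$. Its lengths are the same in both runs, so both runs use the same assignment of orders to values of $u$. For an item $l$ of this block, put
$$\zeta_l=y_l(u_j)-u_j,\qquad\zeta_l'=y_l(u_j')-u_j' .$$
The left endpoints of $I_l$ and $I_l'$ are
$$\frac{S_j+y_l(u_j)}S=\theta_j+\frac{\zeta_l}S\qquad\text{and}\qquad\theta_j+\frac{\zeta_l'}{S'}.$$

All but $Cn^2/L$ items of the block have $|\zeta_l-\zeta_l'|\le Cn/L$. We also have $|\zeta_l|\le2bn+|u_j|$, $S'\ge aL$ and $|1/S-1/S'|\le C/L^2$. For these items,
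$$|I_l\setminus I_l'|\le\frac{|\zeta_l-\zeta_l'|}{S'}+(|\zeta_l|+K_l)\Bigl|\frac1S-\frac1{S'}\Bigr|\le C\,\frac{n+|u_j|}{L^2}.$$

The remaining items lie in a bad block, lie in the block of $k$, or are exceptional in their own block. Their number is at most
$$2n(B+1)+\frac Ln\cdot\frac{Cn^2}L\le Cn(B+1).$$
Each contributes at most $b/(aL)$ to $\operatorname{mis}$. Summing over all items gives
$$L\operatorname{mis}\le C\Bigl(n(B+1)+\frac nL\sum_j|u_j|\Bigr).$$
By (3.2), the right side has $L^2(\mathbb P)$ norm at most $C(n+\sqrt L)\le CL^\beta$.

Lemma 4 now gives $\mathbb E\operatorname{err}_k^2\le CL^{2\beta}$ for every $k$ and every $g\in\mathrm{Lip}$. Lemma 2 completes the proof. ∎

## 4. Examples and scope

### 4.1. Three distributions of the rates

Let $\gamma=0$. In each example below, every fixed order has $W\asymp L^2$, and RTC has $W\le C$.

| Law of each rate | Best $M$ for GD | Best $W$ for GD |
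|---|---|---|
| uniform on $\{1,2\}$ | $L$ | $L^2$ |
| uniform on $\{1,\sqrt2\}$ | $L^{2/3}$ | $L^{4/3}$ |
| uniform on $[1,2]$ | $L^{1/2}$ | $L$ |

The first row also holds with deaths at rate $\gamma=2$, by parts (a) and (c) of Theorem 1. This is a network with state-dependent propensities in which every ordering rule gives a variance of the largest possible order.

### 4.2. Orders chosen for one observable

A rule in Theorem 1 has to serve all observables, as it does when one set of simulations is used for many outputs. This matters. Suppose that $\gamma=0$ and only one known sum $g_J$ is of interest. If the reactions in $J$ are listed first, the two outputs count Poisson points in rectangles whose symmetric difference has bounded area. So Badowski's grouping gives bounded variance in this case.

There is nevertheless a single scalar output for which tailoring the rule does not help. Let each species be detected independently with probability $1/2$, and report the total count of the detected species. The detected set $J$ is part of the shared noise and is drawn after the simulation, so the rule cannot use it.

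The coupling error of this output is the average over $J$ of the coupling errors of the $g_J$. By (1.2) and the proof of Lemma 2, all the variance bounds of Theorem 1 hold for this one output, even if the rule is designed for it.

### 4.3. What remains open

For $\gamma>0$ we have shown that the lower bounds are sharp only for blind rules and in the rational case $r=1$. With deaths, a disagreement changes later propensities, and the analysis of Construction 3 does not apply. We do not know whether any rule achieves $W=o(L^2)$ when $\gamma>0$ and the rates have a density.

All our bounds are asymptotic in $L$ for a fixed $\nu$. The constants have not been optimized, and we make no claim about the gain for small networks.

## Appendix A. Mathematical background

**Efron–Stein inequality** [9]. Let $Y$ have independent coordinates, and let $Y^{(l)}$ be $Y$ with its $l$-th coordinate independently resampled. If $\varphi(Y)$ is square integrable, then
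$$\operatorname{Var}\varphi(Y)\le\tfrac12\sum_l\mathbb E\bigl(\varphi(Y)-\varphi(Y^{(l)})\bigr)^2 .$$

Suppose that each of $A,A'$ has independent Poisson coordinates, with means $\lambda_l$ and $\lambda_l'$ respectively. Then for $g\in\mathrm{Lip}$,
$$\operatorname{Var}g(A)\le\sum_l\lambda_l,\qquad|\mathbb Eg(A)-\mathbb Eg(A')|\le\sum_l|\lambda_l-\lambda_l'|. \tag{A.1}$$
The first bound follows from the Efron–Stein inequality. For the second, realize $A_l$ and $A_l'$ as the values of one Poisson process at times $\lambda_l$ and $\lambda_l'$.

**Liouville's inequality.** Let $\mathcal A$ be a finite subset of a real number field of degree $r$. There is $c>0$ such that every nonzero sum $x=\sum_{\kappa\in\mathcal A}d_\kappa\kappa$ with integer coefficients satisfies
$$|x|\ge c\Bigl(\sum_\kappa|d_\kappa|\Bigr)^{-(r-1)}. \tag{A.2}$$
To see this, choose a positive integer $m$ such that every $m\kappa$ is an algebraic integer. The field norm of $mx$ is a nonzero integer. Each of its other $r-1$ factors has modulus at most $C\sum_\kappa|d_\kappa|$.

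**Minkowski's second theorem** [8, Chapter VIII]. The product of the successive minima of a lattice $\Lambda\subset\mathbb R^r$ is at most $C_r\det\Lambda$.

Suppose that $\det\Lambda$ is bounded above and the length of the shortest nonzero vector is bounded below. Then $\Lambda$ contains $r$ linearly independent vectors of bounded length. Rounding coordinates with respect to these vectors shows that every point of $\mathbb R^r$ is within a bounded distance of $\Lambda$. Its use in Lemma 6 is the classical transference argument of Diophantine approximation.

## Bibliography

[1] D. F. Anderson. An efficient finite difference method for parameter sensitivities of continuous time Markov chains. *SIAM J. Numer. Anal.* 50, 2012. arXiv:1109.2890.

[2] D. F. Anderson and J. Ma. A general-purpose multi-path stacked coupling for stochastic reaction networks. arXiv:2608.22627, 2026.

[3] D. F. Anderson and C. Yuan. Low variance couplings for stochastic models of intracellular processes with time-dependent rate functions. arXiv:1708.01813, 2017.

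[4] O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.

[5] T. Badowski. *Variance-based sensitivity analysis for stochastic chemical kinetics.* Master's thesis, University of Warsaw, 2011. arXiv:1310.0655.

[6] T. Badowski. *Variance-based sensitivity analysis and orthogonal approximations for stochastic models.* Thesis, University of Warsaw. arXiv:1310.0657, 2013.

[7] M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. L. Rivest and M. Sudan. Optimality of correlated sampling strategies. arXiv:1612.01041, 2016.

[8] J. W. S. Cassels. *An Introduction to the Geometry of Numbers.* Springer, 1959.

[9] B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.* 9, 1981.

[10] M. Farach-Colton, W. Kuszmaul, N. Sheffield and A. Westover. A nearly quadratic improvement for memory reallocation. *SPAA*, 2024. arXiv:2405.12152.

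[11] D. T. Gillespie. A general method for numerically simulating the stochastic time evolution of coupled chemical reactions. *J. Comput. Phys.* 22, 1976.

[12] C. Jin. Memory reallocation with polylogarithmic overhead. arXiv:2602.15417, 2026.

[13] W. Kuszmaul. Strongly history-independent storage allocation: new upper and lower bounds. *FOCS*, 2023.

[14] J. M. McCollum, G. D. Peterson, C. D. Cox, M. L. Simpson and N. F. Samatova. The sorting direct method for stochastic simulation of biochemical systems with varying reaction execution behavior. *Comput. Biol. Chem.* 30, 2006.

[15] M. Rathinam, P. W. Sheppard and M. Khammash. Efficient computation of parameter sensitivities of discrete stochastic chemical reaction networks. *J. Chem. Phys.* 132, 2010.
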